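# The Effective Width of Spectral-RNN: Nearly Tight Generalization Bounds for Recurrent Networks with Few Reflectors

Claude

*Autonomous unpublished manuscript*

## Abstract

The Spectral-RNN of Zhang, Lei and Dhillon builds its transition matrix from a diagonal matrix and a chosen number of Householder reflectors. At width $n$, sequence length $t$ and margin $\gamma$, their generalization bound requires about $n^2t^4/\gamma^2$ samples, however few reflectors are used. In this paper we determine the worst-case sample complexity of the model up to subpolynomial factors. With $k$ reflectors, at most $k$ inputs and outputs, and singular values within $1/t$ of one, it is $k\min\{n,kt^3/\gamma^2\}$. Capacity therefore stops growing at an explicit effective width, although the stable rank of the transition matrix keeps growing with $n$. The upper bound follows from a theorem that covers every transition matrix and every nondecreasing 1-Lipschitz activation vanishing at zero. That theorem implies the bound of Zhang, Lei and Dhillon up to a logarithmic factor, and it also identifies how capacity depends on the distance of the transition matrix from a diagonal one. The lower bound holds on both sides of the effective width, and already for orthogonal transition matrices.

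## 1 Introduction

A common way to train recurrent neural networks (RNNs) on long sequences is to keep the singular values of the transition matrix $W$ near one. The orthogonal RNN [14] and Spectral-RNN [21] do this with products of Householder reflectors, whose number can be much smaller than the width $n$.

Zhang, Lei and Dhillon [21, Theorem 5] support this design with a margin bound. Consider a ReLU network with input matrix $M$, output matrix $Y$ and inputs of norm at most $B$. Their bound on the generalization gap with $m$ samples is essentially $\sqrt{\mathcal B_0(w)/m}$, where

$$\mathcal B_0(w)=\frac{B^2t^2n\ln n}{\gamma^2}\max\{\|W\|^{2t-2},1\}\|M\|^2\|Y\|^2\Big(t^2\|W\|_F^2+\frac{\|M\|_F^2}{\|M\|^2}+\frac{\|Y\|_F^2}{\|Y\|^2}\Big).\tag{1}$$

The width enters (1) twice: once explicitly, and once through $\|W\|_F^2$, which is about $n$ for Spectral-RNN. A bound in terms of spectral and Frobenius norms cannot remove the second occurrence. Our contributions are as follows.

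- We prove a margin bound governed by the numerical rank of $W-D$, for any diagonal matrix $D$, which may be learned. It is never worse than (1) by more than a logarithmic factor. For Spectral-RNN it has no polynomial dependence on the width.
- We find the price of recurrence. Beyond the normalized margin, the bound pays a factor $\min\{t,1+t^2\|W-D\|^2\}$ at spectral norm one. There is no price within distance $1/t$ of a diagonal matrix, and the price saturates at distance $t^{-1/2}$.
- We prove a lower bound that nearly matches simultaneously in the width, the number of reflectors, the length, the spectral norm, the margin and the distance from the diagonal. It uses only multiples of orthogonal matrices.

Section 2 reviews earlier work and Section 3 describes the model. Section 4 states the upper and lower bounds, and Section 5 concludes. All proofs are in Appendix A.

## 2 Related Work

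The bound (1) adapts the PAC-Bayes analysis of [15]. Chen, Li and Zhao [4] improve its dependence on $t$ for bounded activations by covering the parameter space, and Cheng, Huang and Ma [5] treat general Lipschitz activations and losses. The bounds in both papers grow polynomially with the width of a Spectral-RNN. So do bounds based on $(2,1)$-norms, since $\|W\|_{2,1}\approx n$. The data-dependent bounds of [18] involve Jacobians on the sample and are not directly comparable with ours. Truncating singular values and then counting parameters is a known technique [1, 12]. It gives about $nk$ for Spectral-RNN, and we claim no novelty for that branch of our bound.

The closest work in technique is by Shamir [16], which is related to the description-length method of [6]. He compresses feedforward networks by sampling neurons, in part by leverage scores, and charges the sampling error to the norm lost in each layer. His bound is a sum over layers of products of consecutive stable ranks, times the fourth power of the inverse normalized accuracy. It has no explicit width factor, but $t$ nearly orthogonal layers make the sum $tn^2$. Leverage scores are used to prune RNNs in [7], with bounds that depend on the width. Lower bounds for norm-constrained feedforward networks appear in [2, 8].

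We borrow several further tools. The Cayley transform behind Peaceman–Rachford splitting is used to solve equilibrium networks in [19]; we use it as a change of variables before sampling. That powers of a symmetric contraction nearly lie in a space of polylogarithmic dimension is the basis of spectral filtering [10]. Our lower bound uses local decoding of Reed–Muller codes [20] and a matrix form of the normalized lattice filter [9].

These works leave open the question that we address: *how many samples does a Spectral-RNN with $k$ reflectors need, and does this number keep growing with the width?*

| Result | Sample complexity, without logarithms |
|---|---|
| [21, Corollary 1] | $n^2t^4/\gamma^2$ |
| [4], bounded activations | $n^2\min\{n,t^2\}/\gamma^2$ |
| Parameter counting | $nk$ |
| Theorem 1 | $k\min\{n,kt^3/\gamma^2\}$ |
| Theorem 2 (lower bound) | $k\min\{n,kt^3/\gamma^2\}^{1-o(1)}$ |

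Table 1: Spectral-RNN with $k$ reflectors, at most $k$ inputs and outputs, singular values within $1/t$ of one, $B=\|M\|=\|Y\|=1$ and $\gamma\le t$. The last row is under the conditions of Theorem 2.

## 3 Spectral-RNN

We write $\|\cdot\|$ for Euclidean and spectral norms, and $C,c$ for positive absolute constants that may change from line to line. An activation $\sigma$ is *admissible* if it is nondecreasing and 1-Lipschitz with $\sigma(0)=0$. Examples are ReLU, leaky ReLU and tanh. The RNN with weights $w=(W,M,Y)$ computes

$$h_0=0,\qquad h_s=\sigma(Wh_{s-1}+Mx_s)\quad(1\le s\le t),\qquad f_w(x)=Yh_t .$$

Here $W\in\mathbb R^{n\times n}$, the matrices $M\in\mathbb R^{n\times n_i}$ and $Y\in\mathbb R^{n_y\times n}$ are nonzero, $n_i,n_y\le n$, and $\|x_s\|\le B$.

In Spectral-RNN, $W=U\Sigma V^\top$, where $\Sigma$ is diagonal with entries in $[1-r,1+r]$. The matrices $U$ and $V$ are products of $m_1$ and $m_2$ Householder reflectors. In each product, the vector defining the $j$th reflector vanishes on the first $j-1$ coordinates, and a zero vector stands for the identity.

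**Lemma 1.** *Every such $W$ satisfies $\operatorname{rank}(W-\Sigma)\le m_1+m_2$. Conversely, an orthogonal matrix $O$ that fixes $e_1,\dots,e_j$ and has $\operatorname{rank}(O-I)\le j\le m_1$ is a possible value of $U$.*

## 4 Theoretical Analysis

### 4.1 Generalization bound for RNN

We use the margin loss of [15, 21],

$$L_\gamma(f)=\mathbb P\big[f(x)[y]\le\gamma+\max_{j\ne y}f(x)[j]\big],$$

and write $\hat L_\gamma$ for its empirical version. Let $\operatorname{rank}_\eta(X)$ be the number of singular values of $X$ that exceed $\eta$.

**Definition 1.** *Given $w$, a margin $\gamma>0$, a diagonal matrix $D$ and a number $\rho\ge\max\{\|W\|,\|D\|,1/2\}$, set*

$$\tau=\sum_{s=0}^{t-1}\min\{\rho,1\}^s,\qquad \Lambda=\Big\lceil\frac{B\|M\|\|Y\|}{\gamma}\sum_{s=0}^{t-1}\rho^s\Big\rceil,\qquad \mu=\frac{\|W-D\|}{\rho},\qquad \kappa=\min\{\tau,1+\tau^2\mu^2\}.$$

*With $\varepsilon_0=1/(200\Lambda)$, the numerical rank of the network is*

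$$k=\operatorname{rank}_{\varepsilon_0\rho/\tau}(W-D)+\operatorname{rank}_{\varepsilon_0\|M\|}(M)+\operatorname{rank}_{\varepsilon_0\|Y\|}(Y).$$

Thus $\tau\le t$ is the memory length, and $\Lambda$ is the inverse normalized margin. With $\beta=B\|M\|$, we collect the logarithms in

$$\ell=\ln(2tk\Lambda n_ym)+\ln\ln(n+\rho+\beta+1/\beta).$$

**Theorem 1.** *Fix an admissible activation, the dimensions, $t$, $B$ and $\delta\in(0,1)$. With probability at least $1-\delta$ over an i.i.d. sample of size $m\ge2$, for all $w,\gamma,D,\rho$ as in Definition 1,*

$$L_0(f_w)\le\hat L_\gamma(f_w)+C\sqrt{\hat L_\gamma(f_w)\frac{\mathcal B(w)+\ln\frac1\delta}{m}}+C\,\frac{\mathcal B(w)+\ln\frac1\delta}{m},$$

*where*

$$\mathcal B(w)=k\ell\,\min\{n,\;k\kappa\Lambda^2\ell^7\}.$$

The bound is a parameter count in which the width is capped at the *effective width* $k\kappa\Lambda^2$. For ReLU and leaky ReLU, the proof allows $n$, $\beta$ and $1/\beta$ to be deleted from $\ell$. The choices $D=0$ and $D=\Sigma$ give the following.

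**Corollary 1.** *(a) Take $D=0$ and $\rho=\max\{\|W\|,1/2\}$. Then $\mathcal B(w)\le C\mathcal B_0(w)\,\ell/\ln n$ whenever $\hat L_\gamma(f_w)<1$.*

*(b) For Spectral-RNN, let $\bar k=m_1+m_2+n_i+n_y$. Then*

$$\mathcal B(w)\le \bar k\ell\min\Big\{n,\;\bar k\,t\,\ell^7\Big\lceil\frac{B\|M\|\|Y\|\,t(1+r)^t}{\gamma}\Big\rceil^2\Big\}.$$

The main step is the next lemma, which compresses a normalized network.

**Lemma 2.** *Let $\sigma_1,\dots,\sigma_t$ be admissible, and let $\alpha\in(0,1/2]$, $\omega\in[\alpha,1]$ and $\varepsilon\in(0,c]$. There is a finite set $\mathcal G$ of maps $(\mathbb R^k)^t\to\mathbb R^k$, depending only on these data and on $n,k$, with*

$$\ln|\mathcal G|\le Ck^2\Big(\frac{\omega}{\alpha\varepsilon}\Big)^2\ell_0^7,\qquad \ell_0=\ln\frac{2tk}{\alpha\varepsilon}+\ln\ln(4n),$$

*and with the following property. Let $h_0=0$, $h_s=\sigma_s(Wh_{s-1}+Mx_s)$ and $f(x)=Yh_t$, where $M\in\mathbb R^{n\times k}$ and $Y\in\mathbb R^{k\times n}$ have norm at most one. Suppose that some diagonal $D$ satisfies*

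$$\|W\|^2,\|D\|^2\le1-2\alpha^2,\qquad\operatorname{rank}(W-D)\le k,\qquad\min\{1,\|W-D\|/\alpha\}\le\omega.$$

*Then there is a random $g\in\mathcal G$ such that $\mathbb P[\|g(x)-f(x)\|\le C\varepsilon]\ge0.9$ for each $x$ with $\sum_s\|x_s\|\le2$.*

If neurons are sampled directly in the recurrence, the sampling error can be amplified by the memory length $\alpha^{-2}$. We instead write the whole trajectory as the solution of one fixed-point equation with contraction factor $1-c\alpha$. Sampling the neurons of this equation amplifies the error only by $\alpha^{-1}$. Since the diagonal part commutes with sampling, only the effect of $W-D$ has to be estimated.

### 4.2 Lower bound

A class *shatters* a set with margin $\gamma$ if every binary labeling of the set is fitted by some member with zero $\gamma$-margin loss.

**Theorem 2.** *Let $\sigma$ be ReLU, $\rho\ge1/2$ and $k\le n$. Define $\tau$ and $\Lambda$ as above with $\|M\|=\|Y\|=1$, and suppose $\tau\ge5$. For $\mu\ge1/\tau$ put*

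$$\kappa=\min\{\tau,1+\tau^2\mu^2\},\qquad n_*=\min\{n,k\kappa\Lambda^2\}.$$

*Suppose $n_*\ge C$, and let $q$ be the least power of two with $q\ge\exp\sqrt{\ln n_*\ln\ln n_*}$, so that $q=n_*^{o(1)}$. Assume $k,\Lambda\ge q^{100}$.*

*Consider the networks of width $n$ with $n_i=O(\log n_*)$, $n_y=2$, $\|M\|=\|Y\|=1$ and $W=\rho O$, where $O$ is a product of $k$ reflectors as in Section 3 and $\|O-I\|\le\mu$. They shatter at least $kn_*/q^{100}$ sequences with margin $\gamma$.*

Take the uniform distribution on a shattered set, with any labeling, and a sample of at most half its size. Some network in the class then has $\hat L_\gamma=0$ and $L_0\ge1/2$. On the other hand, Theorem 1 with $D=\rho I$ gives $\mathcal B\le Ckn_*\ell^8$. So on this class Theorem 1 is optimal up to a factor $Cq^{100}\ell^8$. In particular, parameter counting is essentially optimal below the effective width, and it overestimates capacity well above it.

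The construction stores codewords in about $\kappa$ groups of neurons. An address in the input activates one group and holds the others at zero. The inactive groups absorb only a small part of the signal, so all groups can share the same reflectors.

## 5 Conclusions

We have shown that a Spectral-RNN with $k$ reflectors has essentially the capacity of its parameter count up to width $k\kappa\Lambda^2$, and that further neurons add almost nothing. Three questions remain. The first is to close the subpolynomial gap between Theorems 1 and 2. The second is to find the exact rates when $k$ or $\Lambda$ is constant, a range that Theorem 2 excludes. The third is to separate the roles of the three ranks in Definition 1: we have shown tightness when the recurrent rank dominates.

# Appendix A Proofs

We use four known facts.

**(F1) Matrix Chernoff [17].** Let $z_1,\dots,z_N\in\mathbb R^d$ be independent, with $\mathbb Ez_iz_i^\top=I$ and $\|z_i\|^2\le L$. For every $\eta>0$,
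$$\mathbb P\Big[\Big\|\frac1N\sum_iz_iz_i^\top-I\Big\|>\eta\Big]\le2d\exp\Big(-\frac{N\min\{\eta,\eta^2\}}{3L}\Big).$$

**(F2) Square roots [3, Theorem X.1.1].** For positive semidefinite $X,X'$, we have $\|X^{1/2}-X'^{1/2}\|\le\|X-X'\|^{1/2}$.

**(F3) PAC-Bayes [11].** Fix a prior and a $\{0,1\}$-valued loss. With probability at least $1-\delta$, the expected true and empirical losses of every posterior satisfy $L\le\hat L+\sqrt{2\hat L\eta}+2\eta$. Here $\eta=(\mathrm{KL}+\ln(2m/\delta))/(m-1)$, and $\mathrm{KL}$ is the divergence of the posterior from the prior.

**(F4) Sauer's lemma [13].** A family of more than $\sum_{i<d}\binom Ni$ binary labelings of $N$ points shatters $d$ of them.

Auxiliary notation is local to each subsection.

## A.1 Proof of Lemma 1

A product of $j$ reflectors differs from $I$ by a matrix of rank at most $j$. The first claim then follows from $W-\Sigma=(U-I)\Sigma V^\top+\Sigma(V^\top-I)$.

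For the second, suppose $Ox\ne x$. The vector $Ox-x$ is orthogonal to the fixed space of $O$. If $H$ is its reflector, then $HO$ fixes that space and also $x$. Repeating this writes $O$ as a product of at most $j$ reflectors whose vectors are orthogonal to $e_1,\dots,e_j$. Such vectors are allowed in the first $j$ positions, and we set the remaining vectors to zero. ∎

## A.2 Proof of Lemma 2

Sequences $h=(h_1,\dots,h_t)$ carry the Euclidean norm. Matrices act on a sequence termwise, and $Z$ is the delay, $(Zh)_s=h_{s-1}$ with $h_0=0$. Put $A=W-D$.

**Step 1: a fixed-point equation.** Define

$$R_W=((1+\alpha)I-ZW)^{-1}=\sum_{i<t}(1+\alpha)^{-i-1}Z^iW^i,\qquad F_W=((1-\alpha^2)I-W^\top W)^{1/2}.$$

Then $\|R_W\|\le1/\alpha$. For any sequence $\zeta$, let $h=R_W\zeta$ and $v=\zeta-\alpha h$, so that $h_s-v_s=Wh_{s-1}$. Taking squared norms and summing over $s$ gives

$$2\langle h,v\rangle=\|v\|^2+\alpha^2\|h_{<t}\|^2+\|h_t\|^2+\|F_Wh_{<t}\|^2.\tag{2}$$

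For an arbitrary operator $R$ on sequences, define

$$\mathcal A(R)\zeta=\big(\alpha h-v,\ \sqrt{2\alpha}\,v,\ \sqrt{2\alpha}\,\alpha h_{<t},\ \sqrt{2\alpha}\,h_t\big),\qquad h=R\zeta,\quad v=\zeta-\alpha h.$$

Its first component is $(2\alpha R-I)\zeta$. We have $\mathcal A(R)=\mathcal A_0+\mathcal A_1R$, where $\mathcal A_0,\mathcal A_1$ act only on the time index and have norm at most 2. Since $\|\zeta\|^2-\|\alpha h-v\|^2=4\alpha\langle h,v\rangle$, identity (2) says that

$$\mathcal V_W\zeta=\big(\mathcal A(R_W)\zeta,\ \sqrt{2\alpha}\,F_W(R_W\zeta)_{<t}\big)$$

is an isometry. The same holds for $\mathcal V_D$.

Define $\varphi_s:\mathbb R\to\mathbb R$ by

$$\varphi_s\big(p-(1-\alpha)\sigma_s(p)\big)=(1+\alpha)\sigma_s(p)-p.$$

The argument on the left is an increasing bijection of $p$, so $\varphi_s$ is well defined, and $\varphi_s(0)=0$. If $a$ and $b$ are corresponding increments of $\sigma_s(p)$ and $\sigma_s(p)-p$, admissibility gives $ab\le0$. Hence $|\alpha a+b|\le|\alpha a-b|$, which means that $\varphi_s$ is 1-Lipschitz. For ReLU it is the absolute value.

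From now on, let $h$ be the trajectory on a fixed input $x$. Put $u=Mx$, $v=h-ZWh$ and $\zeta=\alpha h+v$. Then $h=R_W\zeta$, and $v-u$ is the activation minus the preactivation. Therefore

$$\zeta=\varphi\big((2\alpha R_W-I)\zeta+u\big)+u,\tag{3}$$

where $\varphi$ applies $\varphi_s$ coordinatewise at time $s$. Moreover $\|h_s\|\le2$ and $\langle h,v-u\rangle\le0$, so $\langle h,v\rangle\le4$. By (2),
$$\|\zeta\|^2\le2\|v\|^2+2\alpha^2\|h\|^2\le16.$$

**Step 2: the size of $K=\mathcal V_W-\mathcal V_D$.** Let $K'$ consist of the first four components of $K$. From $R_W-R_D=R_DZAR_W$ and $\|\mathcal A_1R_D\|\le3$ we get $\|K'\|\le3\|A\|/\alpha$.

The last component of $K$ is the restriction to times $s<t$ of
$$\sqrt{2\alpha}\,\big[(F_W-F_D)R_W+F_DR_DZAR_W\big].$$
By (F2), $\|F_W-F_D\|\le\sqrt{2\|A\|}$. As $\mathcal V_D$ is an isometry, this component has norm at most $2\sqrt{\|A\|/\alpha}+\|A\|/\alpha$. Together with $\|K\|\le2$, this gives

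$$\|K'\|\le C\omega,\qquad\|K\|^2\le C\omega.\tag{4}$$

**Step 3: $K$ nearly lives on a small subspace.** Let $\tilde W,\tilde D,\tilde A$ be $W,D,A$ divided by $\sqrt{1-\alpha^2}$. Then $\|\tilde W\|,\|\tilde D\|\le\theta:=1-\alpha^2/2$.

Cover $[-\theta,\theta]$ by $O(\ln(1/\alpha))$ disjoint intervals, on each of which $z$ has one sign and $1-|z|\in(2^{-i-1},2^{-i}]$ for some $i$. For an interval with midpoint $z_0$, consider the functions
$$\Big(\frac{z-z_0}{1-|z_0|}\Big)^j,\qquad0\le j\le p,$$
extended by zero outside the interval. The $j$th is bounded by $3^{-j}$. Let $\Phi$ be the set of all these functions. By Cauchy's estimate on the disc of radius $1-|z_0|$ about $z_0$, the Taylor coefficients of any power $z^a$ in this basis have absolute value at most one. So every power is within $3^{-p}$, uniformly, of a fixed combination of $\Phi$ with such coefficients.

Take $p=\lceil C\ln(2tk/(\alpha\varepsilon))\rceil$. Let $\mathcal K$ be the sum of the column spaces of $A$, $A^\top$, $M$ and $Y^\top$, which we may assume nonzero. Let the columns of $Q\in\mathbb R^{n\times k'}$ be an orthonormal basis of $\sum_{\phi\in\Phi}\phi(\tilde D)\mathcal K$, and put $P=QQ^\top$. This space contains $\mathcal K$, its dimension satisfies $k'\le4k|\Phi|\le Ck\ell_0^2$, and

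$$\|(I-P)\tilde D^az\|\le3^{-p}\|z\|\qquad(z\in\mathcal K,\ a\ge0).$$

Let $X$ be a product of $L$ factors, each equal to $\tilde W$ or $\tilde W^\top$. Telescoping writes $X-\tilde D^L$ as a sum over $a<L$. The term with index $a$ is $\tilde D^a$, times $\tilde A$ or $\tilde A^\top$, times a matrix of norm at most $\theta^{L-1-a}$. Hence
$$\|(I-P)(X-\tilde D^L)\|\le4\cdot3^{-p}/\alpha^2.$$
Transposing gives the same bound with $I-P$ on the right.

The Taylor coefficients of $\sqrt{1-z}$ have absolute sum 2. So every $n\times n$ block of $K$ is a combination of such differences $X-\tilde D^L$, with coefficients of absolute sum at most $C$. There are at most $5t\times t$ blocks. By the choice of $p$, the operator $K_P=PKP$ satisfies

$$\|K-K_P\|\le Ct\,3^{-p}/\alpha^2\le\frac{\varepsilon\alpha}{tk'}.\tag{5}$$

**Step 4: sampling neurons.** Let $Q_j$ be row $j$ of $Q$. Let $\pi_j$ be the largest power of two not exceeding $\frac12(\|Q_j\|^2/k'+1/n)$, so that $\sum_j\pi_j\le1$. Put

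$$\eta=\varepsilon\alpha/\omega\le\varepsilon,\qquad N=\lceil Ck'\ln(2k')/\eta^2\rceil.$$

Draw the rows of $S\in\mathbb R^{N\times n}$ independently. Row $r$ equals $\lambda_re_j^\top$, with $\lambda_r=(N\pi_j)^{-1/2}$, with probability $\pi_j$; in that case set $\hat D_{rr}=D_{jj}$. With the remaining probability the row is zero; in that case set $\hat D_{rr}=0$ and $\lambda_r=N^{-1/2}$. This distribution does not depend on $x$.

Let $\hat D$ be the resulting diagonal matrix, and let $\hat\varphi$ act on coordinate $r$ at time $s$ by $\lambda_r\varphi_s(\cdot/\lambda_r)$. Then $\hat\varphi$ is 1-Lipschitz, and

$$S\varphi(z)=\hat\varphi(Sz),\qquad SD=\hat DS,\qquad\mathbb ES^\top S=I.$$

Put $\hat Q=SQ$. Since $\|Q_j\|^2/\pi_j\le4k'$, fact (F1) gives $\|\hat Q^\top\hat Q-I\|\le\eta$ with probability at least $0.99$. For a fixed vector or sequence $z$, independence of the rows gives

$$\mathbb E\|\hat Q^\top Sz-Q^\top z\|^2\le\frac{4k'}N\|z\|^2\le\eta^2\|z\|^2,\qquad\mathbb E\|Sz\|^2=\|z\|^2.\tag{6}$$

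Let $E=(\mathcal V_D+K_P)^\top(\mathcal V_D+K_P)-I$. It is symmetric of rank at most $2tk'$, and $\|E\|\le3\varepsilon\alpha/(tk')$ by (5). Expanding $E$ in eigenvectors and using (6), we get $\mathbb E\|SES^\top\|\le6\varepsilon\alpha$.

We apply Markov's inequality at level $0.01$ six times: to $\|SES^\top\|$, to the first part of (6) for $\zeta$ and $h_t$, and to the second part for $\zeta$, $h_t$ and $(K-K_P)\zeta$. From now on we work on the event that these six bounds and the bound on $\hat Q$ hold. It has probability at least $0.9$.

Define

$$\Gamma=Q^\top(R_W-R_D)Q,\qquad\hat R=R_{\hat D}+\hat Q\Gamma\hat Q^\top,\qquad\hat M=SM,\qquad\hat Y=YS^\top.$$

The first four components of $\hat{\mathcal V}=\mathcal V_{\hat D}+SK_PS^\top$ are $\mathcal A(\hat R)$. The blocks of $\mathcal V_D$ are functions of $D$, so $\mathcal V_{\hat D}S=S\mathcal V_D$ and $\mathcal V_{\hat D}^\top S=S\mathcal V_D^\top$. Also $\mathcal V_{\hat D}$ is an isometry. With $K_0=Q^\top KQ$, it follows that

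$$\hat{\mathcal V}^\top\hat{\mathcal V}-I=SES^\top+\hat QK_0^\top(\hat Q^\top\hat Q-I)K_0\hat Q^\top,$$

$$(\hat{\mathcal V}S-S\mathcal V_W)\zeta=\hat QK_0(\hat Q^\top S-Q^\top)\zeta-S(K-K_P)\zeta.$$

We keep only the first four components of the second identity. Using (4), (5) and $\omega\eta=\varepsilon\alpha$, we obtain

$$\|\mathcal A(\hat R)\|^2\le1+C\varepsilon\alpha,\qquad\|\mathcal A(\hat R)S\zeta-S\mathcal A(R_W)\zeta\|\le C\varepsilon\alpha.\tag{7}$$

Since $\hat Y=(YQ)\hat Q^\top$, we also have

$$\|\hat Mx-Su\|\le C\varepsilon\alpha,\qquad\|\hat Y\|\le C,\qquad\|\hat YSh_t-Yh_t\|\le C\varepsilon.\tag{8}$$

The first quantity in (8) is zero at present. Both (7) and (8) remain true, with larger $C$, if $\hat R$, $\hat M$ and $\hat Y$ are each changed by at most $\varepsilon\alpha$ in norm.

**Step 5: rounding.** Put $G_W=Q^\top R_WQ$, $G_D=Q^\top R_DQ$ and $A_0=Q^\top AQ$. Since $A=QA_0Q^\top$, the resolvent identity gives $G_W=G_D+G_DZA_0G_W$. Hence

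$$\Gamma=(I-G_DZA_0)^{-1}G_D-G_D,\qquad(I-G_DZA_0)^{-1}=I+G_WZA_0.$$

The inverse has norm at most $C/\alpha$. Therefore errors of size $\varpi\le c\alpha^2$ in $G_D$ and $A_0$ change $\Gamma$ by at most $C\varpi/\alpha^4$. By Step 3, $G_D$ is within $t3^{-p}$ of a fixed linear function of the matrices $Q^\top\phi(\tilde D)Q$, $\phi\in\Phi$, with coefficients bounded by one. Also $\|R_{\hat D}-R_{\hat D'}\|\le\alpha^{-2}\|\hat D-\hat D'\|$ for contractions $\hat D,\hat D'$, and $\hat M=\hat Q(Q^\top M)$.

Consequently $\hat R$, $\hat M$ and $\hat Y$ can be reconstructed to accuracy $\varepsilon\alpha$ from

$$\hat D,\quad\hat Q,\quad Q^\top M,\quad YQ,\quad A_0,\quad\big(Q^\top\phi(\tilde D)Q\big)_{\phi\in\Phi},$$

with entries rounded toward zero on a grid of spacing $(\varepsilon\alpha/(2tk))^C$. All entries lie in $[-2,2]$, so each takes $O(\ell_0)$ bits. Each $\lambda_r$ takes one of $O(\ln(4n))$ values and is recorded exactly. The total number of bits, including the value of $k'$, is at most

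$$C\ell_0(Nk'+\ell_0^2k'^2)\le Ck^2\Big(\frac\omega{\alpha\varepsilon}\Big)^2\ell_0^7.$$

From now on $\hat R,\hat M,\hat Y$ denote the reconstructed operators. Let $\hat T=2\alpha\hat R-I$. If $\|\hat T\|<1$, the equation

$$\hat\zeta=\hat\varphi(\hat T\hat\zeta+\hat Mx)+\hat Mx\tag{9}$$

has a unique solution, and we set $g(x)=\hat Y(\hat R\hat\zeta)_t$. Otherwise we set $g=0$. Let $\mathcal G$ be the set of maps arising from all descriptions.

**Step 6: the error.** For any sequences $z$ and $z'$,
$$\|z-\alpha z'\|^2+\alpha^2\|z'_{<t}\|^2+\|z'_t\|^2\ge\tfrac12\|z\|^2+\tfrac12\|z'_t\|^2.$$
Take $z'=\hat Rz$. For $\varepsilon\le c$, the first part of (7) then gives

$$\|\hat Tz\|^2+\alpha\|(\hat Rz)_t\|^2\le(1-\alpha/2)\|z\|^2.\tag{10}$$

In particular $\|\hat T\|\le1-\alpha/4$.

Let $\xi=\hat\zeta-S\zeta$. Apply $S$ to (3) and subtract the result from (9). By (7) and (8),
$$\|\xi\|\le\|\hat T\xi\|+C\varepsilon\alpha,$$
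so $\|\xi\|\le C\varepsilon$. Using (10) once more,

$$\alpha\|(\hat R\xi)_t\|^2\le\|\xi\|^2-\|\hat T\xi\|^2\le2\|\xi\|\cdot C\varepsilon\alpha\le C\alpha\varepsilon^2.$$

The fourth component of the second bound in (7) gives $\|(\hat RS\zeta)_t-Sh_t\|\le C\varepsilon$. So each term of

$$g(x)-f(x)=\hat Y(\hat R\xi)_t+\hat Y\big((\hat RS\zeta)_t-Sh_t\big)+(\hat YSh_t-Yh_t)$$

has norm at most $C\varepsilon$. ∎

## A.3 Proof of Theorem 1

**Normalization.** Choose $\rho'\in[\rho e^{1/(4\tau)},\rho e^{1/(2\tau)}]$ such that $4t\ln\rho'$ is an integer. This is possible because $\tau\le t$. We claim that
$$H:=\sum_{s<t}\rho'^s\le2\sum_{s<t}\rho^s.$$
For $\rho\ge1$ this holds because $\tau=t$. For $\rho<1$, the tail $\sum_{a\le s<t}\rho^s$ is at most $\tau\rho^a$, so each tail is at most $1-1/\tau$ times the previous one. The distribution $\rho^s/\tau$ is therefore stochastically dominated by an exponential distribution of mean $\tau$. This gives $\mathbb Ee^{s/(2\tau)}\le2$, and the claim follows.

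Let $\beta'\in[\beta,2\beta)$ be a power of two, and put $\nu_s=\rho'^{t-s}/(\beta'H)$. The states $\bar h_s=\nu_sh_s$ are those of the network

$$\bar W=W/\rho',\quad\bar M=BM/\beta',\quad\bar Y=Y/\|Y\|,\quad\bar x_s=\frac{\rho'^{t-s}x_s}{BH},\quad\sigma_s=\nu_s\sigma(\cdot/\nu_s).$$

We have $\|\bar M\|\le1$ and $\sum_s\|\bar x_s\|\le1$. The output $\bar f$ satisfies $f_w=\beta'H\|Y\|\bar f$, and $\beta'H\|Y\|\le4\Lambda\gamma$. Hence

$$L_0(\bar f)=L_0(f_w),\qquad\hat L_{1/(4\Lambda)}(\bar f)\le\hat L_\gamma(f_w).\tag{11}$$

**Truncation.** Delete the singular values that Definition 1 does not count. This gives normalized matrices $W^\circ,M^\circ,Y^\circ$ within $\varepsilon_0/\tau$, $\varepsilon_0$, $\varepsilon_0$ of $\bar W,\bar M,\bar Y$, respectively. The matrices $W^\circ-D/\rho'$, $M^\circ$ and $Y^\circ$ have rank at most $k$. Moreover
$$\|W^\circ-D/\rho'\|\le\mu,\qquad\|W^\circ\|,\|D/\rho'\|\le e^{-1/(5\tau)}.$$
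Since $\sum_s\|\bar h_s\|\le(1-e^{-1/(4\tau)})^{-1}\le5\tau$, truncation changes the output by at most $5\varepsilon_0+\varepsilon_0+\varepsilon_0=7\varepsilon_0$.

Let $\varepsilon=c/\Lambda$. We construct a possibly random predictor $F$ such that, for every $x$,

$$\mathbb P\big[\|F(x)-\bar f(x)\|_\infty<1/(16\Lambda)\big]\ge1-1/m.\tag{12}$$

As $7/200<1/16$, it is enough to approximate the truncated network to accuracy $C\varepsilon$.

**Case $n\le k\kappa\Lambda^2\ell^7$.** Factor each of the three low-rank matrices into two factors of norm at most 2, with inner dimension $k$. Round these factors and $D/\rho'$ to a grid of spacing $(\varepsilon/(nt))^C$. Each weight matrix moves by at most $\varepsilon/t$, so the output moves by at most $C\varepsilon$. There are $O(nk)$ entries, and $\ln n=O(\ell)$ in this case. Thus $F$ lies in a fixed set whose size has logarithm $O(nk\ell)$. We use the uniform prior on this set.

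**Case $n>k\kappa\Lambda^2\ell^7$.** Write $M^\circ=M_1M_2$ and $Y^\circ=Y_2Y_1$, with inner dimension $k$ and all factors of norm at most one. Lemma 2 applies to $(W^\circ,M_1,Y_1)$ with

$$\alpha=\frac1{3\sqrt{\lceil\tau\rceil}},\qquad\omega=\min\big\{1,18\alpha\sqrt{\lceil\kappa\rceil}\big\}.$$

Indeed, $e^{-2/(5\tau)}\le1-2\alpha^2$. If $\kappa=\tau$ then $\omega=1$, and otherwise $\mu/\alpha\le\sqrt\kappa/(\tau\alpha)\le18\alpha\sqrt\kappa$.

Let $g$ be the random map of Lemma 2. Independently, obtain $\tilde M_2$ and $\tilde Y_2$ by adding centered Gaussian noise to the entries of $M_2$ and $Y_2$, with variances $\varepsilon^2/k$ and $\varepsilon^2/\ln(2n_y)$. Consider the predictor $\tilde Y_2\,g(\tilde M_2\bar x)$.

With probability at least $0.99$, we have $\sum_s\|(\tilde M_2-M_2)\bar x_s\|\le100\varepsilon\le1$. This changes the output of $(W^\circ,M_1,Y_1)$ by at most $100\varepsilon$, and keeps the input in the range of Lemma 2. The noise in $\tilde Y_2$, applied to a vector of norm $O(1)$, has $\ell_\infty$ norm at most $C\varepsilon$ with probability at least $0.99$. So the predictor has $\ell_\infty$ error at most $C\varepsilon$ with probability at least $3/4$.

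As prior, take the uniform distribution on $\mathcal G$ and centered Gaussians with the same variances. Since $\|M_2\|_F^2,\|Y_2\|_F^2\le k$, the divergence is at most

$$\ln|\mathcal G|+\frac{k^2+k\ln(2n_y)}{2\varepsilon^2}\le Ck^2\kappa\Lambda^2\ell^7.$$

Let $F$ be the coordinatewise median of $2\lceil4\ln m\rceil+1$ independent copies. Hoeffding's inequality gives (12), and the divergence from the product prior is at most $Ck^2\kappa\Lambda^2\ell^8$.

**Conclusion.** In both cases the prior depends on $(w,\gamma,D,\rho)$ only through the case and the integers
$$4t\ln\rho',\quad\log_2\beta',\quad\lceil\tau\rceil,\quad\lceil\kappa\rceil,\quad\Lambda,\quad k.$$
Mix the priors, giving each integer $i$ weight proportional to $(1+|i|)^{-2}$. This adds $O(\ell)$ to the divergence, which is then $O(\mathcal B(w))$.

Give each predictor the margin loss at level $1/(8\Lambda)$, using its own index $\Lambda$. By (11) and (12),

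$$L_0(f_w)\le\mathbb EL_{1/(8\Lambda)}(F)+\frac1m,\qquad\mathbb E\hat L_{1/(8\Lambda)}(F)\le\hat L_\gamma(f_w)+\frac1m.$$

Now (F3) proves the theorem. For a positively homogeneous activation, neither $\beta'$ nor the numbers $\lambda_r$ need to be recorded. This justifies the remark after the theorem. ∎

## A.4 Proof of Corollary 1

(a) Let $\Lambda'$ be the quantity inside the ceiling that defines $\Lambda$. Since $\|f_w(x)\|\le\Lambda'\gamma$, the assumption $\hat L_\gamma<1$ forces $\Lambda'>1/2$. Thus
$$\Lambda\le3\Lambda'\le3B\|M\|\|Y\|\,t\max\{\|W\|^{t-1},1\}/\gamma.$$
From $\operatorname{rank}_\eta(X)\le\|X\|_F^2/\eta^2$ we get
$$k\le C\Lambda^2\Big(t^2\|W\|_F^2+\frac{\|M\|_F^2}{\|M\|^2}+\frac{\|Y\|_F^2}{\|Y\|^2}\Big).$$
Substitute both estimates into $\mathcal B(w)\le nk\ell$.

(b) Take $D=\Sigma$ and $\rho=1+r$. Lemma 1 gives $k\le\bar k$, and $\kappa\le t$. ∎

## A.5 Proof of Theorem 2

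Throughout, $n_*$, and hence $q$, is larger than a suitable absolute constant.

**Step 1: parameters.** Put $T=\lceil\tau\rceil$ and $\eta=q^{-7}$. Choose:

- $k_0=q^d$, the largest power of $q$ that is at most $k/q^2$;
- $n_0$, the largest power of two that is at most $\min\{n/q^2,\ k_0\Lambda^2/q^{86}\}$;
- $G$, the largest power of two that is at most $\min\{\kappa,\ n/(q^2n_0)\}$.

Then

$$k/q^3\le k_0\le n_0,\qquad1\le G\le T,\qquad n_*/(4q^{89})\le Gn_0\le n_*.$$

Also $b:=\log_2(Gn_0k_0)\le2\log_2n_*<q$. From $2\le d\le\ln n_*/\ln q$ we get $d^d\le q$.

We index sets of sizes $G$, $n_0$ and $k_0$ by bit strings, and identify $\mathbb F_q^d$ additively with the last of these. We write $\mathsf H$ for the symmetric orthogonal Walsh–Hadamard matrix of the appropriate size.

**Step 2: random codewords.** For each of the $Gn_0$ pairs $(g,i)$, draw independently a uniform polynomial $P_{g,i}$ over $\mathbb F_q$ in $d$ variables, of total degree at most $q-2$. Put
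$$y_{g,i}(j)=(-1)^{\operatorname{Tr}P_{g,i}(j)},\qquad j\in\mathbb F_q^d,$$
where $\operatorname{Tr}$ is the trace to $\mathbb F_2$. A univariate polynomial of degree at most $q-2$ sums to zero over $\mathbb F_q$. So each word $y=y_{g,i}$ satisfies

$$y(j)=\prod_{\xi\in\mathbb F_q\setminus\{0\}}y(j+\xi v)\qquad\text{for all }j,v\in\mathbb F_q^d.\tag{13}$$

These polynomials form a space of functions of dimension $\binom{q-2+d}{d}\ge(q/d)^d\ge k_0/q$. Fix a set $J$ of that many points on which evaluation is a bijection. The labels $y_{g,i}(j)$, over all $g$, $i$ and $j\in J$, are independent uniform signs.

Let $\mathsf Y_g$ be the $k_0\times n_0$ matrix with columns $y_{g,i}$. We claim that with probability at least $1/2$, for all $i$ and all $g'\ne g$,

$$\|\mathsf Hy_{g,i}\|_\infty\le q,\qquad\|\mathsf H\mathsf Y_{g'}^\top y_{g,i}\|_\infty\le q\sqrt{k_0},\qquad\|\mathsf Y_g\|\le q\sqrt{n_0}.\tag{14}$$

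By interpolation, the entries of a word are $(q-1)$-wise independent uniform signs. A combination of such signs with a unit coefficient vector has the same $(q-2)$th moment as a Rademacher sum, which is at most $q^{(q-2)/2}$. It therefore exceeds $q$ in absolute value with probability at most $q^{-(q-2)/2}$. A union bound over at most $2n_*^2$ sums gives the first two claims; for the second, condition on $y_{g,i}$. The third follows from (F1), because the columns are independent and isotropic, with squared norm $k_0\le n_0$.

Fix words satisfying (14). We build a network that outputs the sign $y_{g,i}(j)$ on an input depending only on $(g,i,j)$. Write

$$a=(1,g,i,j)\in\{0,1\}^{b+1},\qquad y=y_{g,i},\qquad\chi(v)=(-1)^{\langle v,j\rangle},$$
$$\bar z=(y,-y,\chi,-\chi)/\sqrt{k_0},\qquad z=\sigma(\bar z).$$

Inner products of bit strings are taken over the integers. The constant coordinate of $a$ has index $0$.

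Let $\Pi$ be the continuous function that equals $(-1)^\nu$ on $[\nu-\frac14,\nu+\frac14]$ for $\nu=0,\dots,q$, vanishes outside $[-\frac34,q+\frac34]$, and is linear on the remaining intervals. Then

$$\Pi(x)=\sum_{e=1}^{2q+4}c_e\sigma(x-\theta_e),\qquad|c_e|\le4,\qquad\sum_ec_e=\sum_ec_e\theta_e=0,\tag{15}$$

where the $\theta_e$ are $-\frac34,-\frac14,\dots,q+\frac34$.

**Step 3: a memory that maps $a$ to $\bar z$.** The memory has one group of neurons for each $g'$, and one further group $\star$. Neuron $(i',e)$ of group $g'$ and neuron $(v,e)$ of group $\star$ are assigned the forms

$$\langle i',i\rangle-(q+1)\operatorname{dist}(g,g')-\theta_e\qquad\text{and}\qquad\langle v,j\rangle-\theta_e,$$

where $\operatorname{dist}$ is Hamming distance. These are linear forms in $a$, of norm at most $q^3$. Divide them by $q^4\sqrt{n_0}$ and $q^4\sqrt{k_0}$, respectively, to get the rows of matrices $U_{g'}$ and $U_\star$. Each matrix has norm at most one. Stack them into $U$.

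Let $\mathsf S$ map the activations $u$ of a group to $\sum_ec_eu(\cdot,e)$. Its norm is at most $q$. Put $\lambda=q^{-7}\sqrt{k_0/n_0}$, and define

$$V_{g'}u=(w,-w,0,0),\quad w=\frac{\mathsf Y_{g'}\mathsf H\mathsf Su}{q^3\sqrt{n_0}};\qquad V_\star u=(0,0,w',-w'),\quad w'=q^4\lambda\,\mathsf Su.$$

By (14), each of these has norm at most one. Place them side by side in $V$. Then $\|U\|,\|V\|\le\sqrt{2G}$, and $VU=0$ by (15).

For $\varrho\ge0$, call $\tilde a$ *$\varrho$-good* if $\|\tilde a-\varrho a\|\le\varrho/(8q^3)$. At $a$, every form has absolute value at least $1/4$, and the forms of the groups $g'\ne g$ are negative. At a $\varrho$-good vector with $\varrho>0$, every form keeps its sign and has absolute value at least $\varrho/8$. Since $\Pi$ is constant near the integers, applying $\mathsf S$ to $\sigma(U\tilde a)$ gives $\tilde a_0q^{-4}\mathsf He_i$ on group $g$, and $\tilde a_0q^{-4}\chi/\sqrt{k_0}$ on group $\star$. The other groups vanish. Hence

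$$V\sigma(U\tilde a)=\lambda\tilde a_0\bar z.\tag{16}$$

At each neuron of a group $g'\ne g$, the margin $\varrho/8$ and the second bound in (14) give

$$U\tilde a\le-\frac{\varrho}{8q^4\sqrt{n_0}},\qquad|V^\top z|\le\frac4{q^2\sqrt{n_0}}.\tag{17}$$

**Step 4: a decoder that maps $z$ to $y(j)$.** Put $\hat y=\mathsf Hy$ and $\chi_\pm=\sigma(\pm\chi)$. Since $\|\hat y\|_\infty\le q$, the coordinatewise product of $\hat y$ and $\chi$ is

$$\hat y\chi=\sigma(\hat y-q\chi_-)-\sigma(-\hat y-q\chi_-)-\sigma(\hat y-q\chi_+)+\sigma(-\hat y-q\chi_+).$$

The first decoder layer computes these four vectors and $\chi_++\chi_-=\mathbf 1$, all divided by $\sqrt{k_0}$. Its matrix has norm $O(q)$.

We have $\mathsf H(\hat y\chi)=y(j+\cdot)$. So the counts
$$\nu(v)=\sum_{\xi\ne0}\frac{1-y(j+\xi v)}2\in\{0,\dots,q-1\}$$
are linear functions of the first layer. The second layer computes $\sigma(\nu(v)-\theta_e)/\sqrt{k_0}$ for all $v$ and $e$. Each map $v\mapsto\xi v$ is a permutation, so the matrix of this layer has norm $O(q^{3/2})$.

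The readout with entries $c_e/\sqrt{k_0}$ has norm $O(\sqrt q)$. It returns $k_0^{-1}\sum_v\Pi(\nu(v))$, which equals $y(j)$ by (13). Dividing the three maps by $q^2$, we obtain matrices $A_3,A_4$ and a vector $o$, all of norm at most one and independent of $(g,i,j)$, with

$$o^\top\sigma(A_4\sigma(A_3z))=q^{-6}y(j).\tag{18}$$

**Step 5: an orthogonal transition matrix.** The state has five blocks $h^1,\dots,h^5$: the address, the memory, a register for $z$, and the two decoder layers. Put

$$(X_1,X_2,X_3,X_4)=\frac\eta T(U,V,A_3,A_4).$$

Then $\|X_1\|^2,\|X_2\|^2\le2\eta^2/T$ and $X_2X_1=0$. Let $O_l$ act on blocks $l$ and $l+1$ by

$$\begin{pmatrix}C_l&-X_l^\top\\X_l&C_l'\end{pmatrix},\qquad C_l=(I-X_l^\top X_l)^{1/2},\quad C_l'=(I-X_lX_l^\top)^{1/2},$$

and as the identity elsewhere. The SVD of $X_l$ shows that $O_l$ is orthogonal, and that

$$C_l=I-X_l^\top(I+C_l')^{-1}X_l,\qquad C_l'=I-X_l(I+C_l)^{-1}X_l^\top.\tag{19}$$

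Let $O=O_1O_2O_3O_4$. Its action is given by

$$v^5=h^5,\qquad v^l=C_lh^l-X_l^\top v^{l+1},\qquad(Oh)^1=v^1,\qquad(Oh)^{l+1}=X_lh^l+C_l'v^{l+1}.\tag{20}$$

We have $\operatorname{rank}(O-I)\le2\sum_l\operatorname{rank}X_l\le30k_0\le k$. Since $G\le\kappa\le2\tau^2\mu^2$, we also have $\|O-I\|\le2\sum_l\|X_l\|\le16\eta\mu\le\mu$. Add $30k_0$ idle coordinates at the front, so that Lemma 1 applies. The width used is $O(qGn_0)\le n$, and we pad it to $n$ with further idle coordinates.

Take $W=\rho O$, and let $M$ embed the input into block 1. The input is zero until the last $T$ steps, and equals $Ba/q$ during those steps. Its norm is at most $B$. Put $H=\sum_{s<T}\rho^s$ and $b_s=\rho^{T-s}/H$. By homogeneity, the final state is $(BH/q)\,h(T)$, where

$$h(0)=0,\qquad h(s)=\sigma\big(Oh(s-1)+b_sMa\big)\quad(1\le s\le T).\tag{21}$$

Let $\varrho(s)=b_1+\dots+b_s\le1$. Then

$$\varrho(s)\ge\frac s{4T},\qquad H\ge\frac14\sum_{s<t}\rho^s.\tag{22}$$

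For $\rho\ge1$, this holds because $T=t$ and $b_s$ is nonincreasing. For $\rho<1$, it follows from $\rho^{T-1}\ge(1-1/\tau)^\tau\ge1/4$.

**Step 6: the address and memory alone.** Let $(a(s),u(s))$ be the first two blocks of (21) when $X_2=0$. By (19) and (20),

$$a(s+1)=\sigma\big(C_1a(s)-X_1^\top u(s)+b_{s+1}a\big),\qquad u(s+1)=\sigma\big(u(s)+X_1\tilde a(s)\big),$$

where $\tilde a(s)=a(s)-(I+C_1)^{-1}X_1^\top u(s)$. This state has norm at most $q\varrho(s)$.

We show by induction that $\tilde a(s)$ is $\varrho(s)$-good. This is clear for $s=0$. Suppose it holds before time $s$. Then each memory neuron has received increments of a single sign, so for $s'\le s$,
$$u(s')=\sigma\Big(X_1\sum_{s''<s'}\tilde a(s'')\Big).$$
This vector is supported on the groups $g$ and $\star$. Therefore
$$\|X_1^\top u(s')\|+\|(C_1-I)a(s')\|\le2\eta q\varrho(s)/T.$$
Since $a\ge0$, summing these errors gives $\|a(s)-\varrho(s)a\|\le2\eta q\varrho(s)$. Hence $\|\tilde a(s)-\varrho(s)a\|\le4\eta q\varrho(s)\le\varrho(s)/(8q^3)$, as required.

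Sums of good vectors are good, with the sum of the parameters. So (16) gives

$$X_2u(s)=(\psi(s+1)-\psi(s))\bar z,\qquad\psi(s):=\lambda\frac{\eta^2}{T^2}\sum_{0\le s_1<s_2<s}\tilde a_0(s_1).$$

Put $R=\lambda\eta^2$. Because $\varrho(s)/2\le\tilde a_0(s)\le2\varrho(s)$, we have
$$0\le\psi(s)\le R\varrho(s),\qquad0\le\psi(s+1)-\psi(s)\le2R/T.$$

**Step 7: the full network.** We compare (21) with
$$h^*(s)=(a(s),u(s),\psi(s)z,0,0).$$
Apply one step of (21) to $h^*(s)$, using (20).

- Block 5 is zero, and block 4 has norm $O(\eta R/T)$.
- The preactivation of block 3 is $\psi(s)z+X_2u(s)+O(\eta^2R/T)$. For $p,p'\ge0$ we have $\sigma(p\,\sigma(\bar z)+p'\bar z)=(p+p')\sigma(\bar z)$. So the activation is $\psi(s+1)z+O(\eta^2R/T)$.
- By (19), $v^2=u(s)-X_2^\top(\psi(s)z+e)$ for some $e$ with $\|e\|=O(R/T)$. Since $X_1^\top X_2^\top=0$, the matrix $O_1$ fixes the subtracted term. So block 1 equals $a(s+1)$, and the preactivation of block 2 is
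$$u(s)+X_1\tilde a(s)-\psi(s)X_2^\top z+O(\eta R/T).$$
On the groups $g$ and $\star$, the term $\psi(s)X_2^\top z$ has norm $O(\eta R/T)$. On every other group, the first three terms have a nonpositive sum, by (17) and $\psi(s)\le q^{-21}\varrho(s)$. So the activation is $u(s+1)+O(\eta R/T)$.

The result is therefore within $O(\eta R/T)$ of $h^*(s+1)$. Each step of (21) is nonexpansive, so

$$\|h(s)-h^*(s)\|=O(\eta R)\qquad(s\le T).$$

We refine this estimate on the decoder. From $\|h^4(s)\|=O(\eta R)$ and (20) we get $\|h^5(s)\|=O(\eta^2R)$. Hence

$$(Oh(s))^4=h^4(s)+\frac\eta T\psi(s)A_3z+O(\eta^2R/T).$$

Put $\psi_4(s)=\frac\eta T\sum_{s'<s}\psi(s')$ and $\psi_5(s)=\frac\eta T\sum_{s'<s}\psi_4(s')$. The identity for $\sigma$ used on block 3, together with the Lipschitz property, gives
$$h^4(s)=\psi_4(s)\sigma(A_3z)+O(\eta^2R).$$
In turn,
$$(Oh(s))^5=h^5(s)+\frac\eta T\psi_4(s)A_4\sigma(A_3z)+O(\eta^3R/T),$$
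and so
$$h^5(T)=\psi_5(T)\,\sigma(A_4\sigma(A_3z))+O(\eta^3R).$$

By (22) and $T\ge5$,
$$\psi_5(T)\ge\lambda\eta^4\binom T5\Big/(8T^5)\ge c\eta^2R.$$
Since $\eta=q^{-7}$, equation (18) now gives $y(j)\,o^\top h^5(T)\ge cq^{-6}\lambda\eta^4$.

Let $Y$ have the two rows $\pm o^\top/(\sqrt2\|o\|)$ on block 5, so that $\|Y\|=1$. The network classifies the input $(g,i,j)$ as $y_{g,i}(j)$, with margin at least

$$c\,\frac{BH}q\,q^{-6}\lambda\eta^4\ \ge\ c\,\gamma\Lambda\,q^{-42}\sqrt{k_0/n_0}\ \ge\ cq\gamma\ >\ \gamma.$$

**Step 8: counting.** There are $Gn_0|J|\ge kn_*/(4q^{93})$ inputs with $j\in J$. Their labels are uniformly random, and (14) holds with probability at least $1/2$. So at least half of all labelings are fitted with margin greater than $\gamma$. By (F4), a subset containing at least a third of these inputs is shattered. Its size is at least $kn_*/q^{100}$. ∎
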